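# The SIR epidemic peak under optimal contact rate control: a sharp factor four for long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the epidemic peak in the SIR contact rate model of Elie, Hubert and Turinici, where efforts have a strictly convex cost, each infection has a fixed cost, and there is no discounting. These authors observed numerically that the societal optimum has a higher peak than the Mean Field Nash equilibrium. We prove that, if the horizon is infinite or long enough, a societal optimum always leaves more than one quarter of the uncontrolled peak, whatever the costs. The constant is sharp. We also find the best lower bound in terms of the reproduction number and the initial proportion of susceptibles. For long horizons, the equilibrium peak is therefore less than four times the optimal one, and examples show that this ratio can be arbitrarily close to 4 or to 0. Finally, we obtain the constant 1/9 in place of 1/4 for any finite horizon at which the optimum has reached herd immunity. This last bound extends to the peak of exposed plus infectious individuals in the SEIR model, if the infectious class is not initially decreasing.

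**Mathematics Subject Classification.** 92D30, 49K15, 91A16

**Keywords.** Epidemic control, SIR model, epidemic peak, Mean Field Games, cost of anarchy

## Introduction

Restrictions on social contacts have two usual purposes: to reduce the total number of infections, and to reduce the number of people who are ill at the same time. Many models put a price only on the first. One may hope that a planner who weighs infections heavily enough against efforts will also flatten the curve. We determine how much flattening can be obtained in this way.

We work in the Mean Field Game of Elie, Hubert and Turinici [4], which belongs to the same family as the distancing game of Reluga [11]. They prove that a Nash equilibrium exists and compare it numerically with the societal optimum. In their experiments, selfish individuals start their efforts before the planner does, and obtain a lower peak. This raises two questions. Does the planner always have the higher peak? And how low can the planner's peak be made by changing the costs?

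The closest earlier work is that of Rachel [10]. In a model with linear effort costs, he finds that individual precautions flatten the curve strongly, whereas the optimal policy aims at preventing the overshoot of herd immunity. Kim and Ghim [6] recently observed numerically, for the effort cost used in [4], that raising the infection cost lowers the equilibrium peak sharply and the planner's peak only modestly. On the equilibrium side, Schnyder, Molina, Yamamoto and Turner [12] show in a quadratic model that the peak decays like the inverse of the infection cost. On the planner's side, Kruse and Strack [7] give conditions under which optimal efforts first increase and then decrease. The final size is minimized under duration or budget constraints in [1, 2, 5], and the peak is itself the constraint or the objective in [8, 9]. To our knowledge, no lower bound on the planner's peak that is uniform in the costs was known.

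We prove such a bound, with the best constant: for long horizons, the planner divides the uncontrolled peak by less than four. This is not a limit on what is feasible. If contacts can be reduced enough, the prevalence can be held at its initial value until herd immunity is reached. The obstruction comes from optimality. When the epidemic is parametrized by the cumulated force of infection, each level of optimal effort is used at least as much in the second half as in the first. The optimal curve therefore rises at least as high as the curve with constant contact rate and the same final size. We also show that the ordering of the peaks seen in [4] can be reversed, by any factor less than four.

Section 1 recalls the model and Section 2 states the main results. Section 3 evaluates the bounds. Section 4 treats arbitrary finite horizons and the SEIR model. All proofs are in Section 5, and Section 6 discusses the limits of the results.

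## 1. Modeling of the epidemic and of its costs

### 1.1 The model

Fix $\gamma>0$ and $0<\beta_{\min}<\beta_0$. Let $\mathcal B$ be the set of measurable functions $\beta:[0,\infty)\to[\beta_{\min},\beta_0]$. When the population uses the contact rate $\beta\in\mathcal B$, the proportions of susceptible and infected individuals solve
$$\dot S=-\beta SI,\qquad \dot I=\beta SI-\gamma I,$$
with $S_0,I_0>0$ and $S_0+I_0\le1$. We write $\sigma=\gamma/\beta_0$ for the herd immunity threshold. An infection costs $r_I>0$, and the contact rate $b$ costs $c(b)$ per unit of time. The following assumption is in force throughout.

**Assumption 1.1.** We have $S_0>\sigma$. The function $c$ is decreasing and of class $C^2$ on $[\beta_{\min},\beta_0]$, with $c''>0$ and $c(\beta_0)=0$.

Compared with the hypothesis of [4], we add that the uncontrolled epidemic grows and that making no effort costs nothing. Both hold in the experiments of [4], which use
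$$c(b)=\beta_0/b-1. \tag{1}$$

For a horizon $T\in(0,\infty]$, the peak is $M_T(\beta)=\sup_{0\le t<T}I_t$. The uncontrolled peak is
$$\bar M=M_\infty(\beta_0)=I_0+S_0-\sigma-\sigma\log(S_0/\sigma).$$
Direct differentiation shows that
$$m(S,I)=I+\int_\sigma^{\max(S,\sigma)}\Big(1-\frac\sigma s\Big)ds \tag{2}$$
is nonincreasing along every trajectory. Hence $M_T(\beta)\le\bar M$ for all $\beta\in\mathcal B$.

### 1.2 Individual viewpoint

An individual who uses $\beta$ while the population uses $\bar\beta$ has the expected cost
$$\mathfrak C_T(\beta,\bar\beta)=\int_0^T\big(c(\beta_t)+r_I\beta_tI_t^{\bar\beta}\big)\,e^{-\int_0^t\beta_sI_s^{\bar\beta}ds}\,dt .$$
A *Mean Field Nash equilibrium* is a strategy $\beta^\star$ that minimizes $\mathfrak C_T(\cdot,\beta^\star)$. One exists for every finite $T$ [4]. Our statements apply to every equilibrium, so uniqueness is not needed.

### 1.3 Societal viewpoint

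A *societal optimum* $\beta^o$ is a minimizer over $\mathcal B$ of
$$\mathcal J_T(\beta)=\int_0^TS_t^{\theta}\,c(\beta_t)\,dt+r_I(S_0-S_T).$$
The model of [4] is the case $\theta=1$, for which $\mathcal J_T(\beta)=S_0\,\mathfrak C_T(\beta,\beta)$. We also treat $\theta=0$, where the whole population pays for the efforts, as is common in the optimal lockdown literature.

## 2. The peak at the societal optimum and at equilibrium

### 2.1 Lower bound for the societal optimum

For $x>y>0$, set
$$\Lambda(x,y)=\frac{x-y}{\log(x/y)},\qquad \Pi(x,y)=x-\Lambda(x,y)-\Lambda(x,y)\log\frac{x}{\Lambda(x,y)} .$$
The orbit with constant contact rate $\gamma/\Lambda(x,y)$ joins $(S,I)=(x,0)$ to $(y,0)$, and $\Pi(x,y)$ is its peak. Equivalently, $\Pi(x,y)$ is the largest gap between the exponential function and its chord over $[\log y,\log x]$. Thus $\Pi$ increases with $x$ and decreases with $y$. We will use the classical inequalities $\sqrt{xy}\le\Lambda(x,y)\le(x+y)/2$.

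**Theorem 2.1.** *Let $\theta\in\{0,1\}$.*

*(i) For $T=\infty$, a societal optimum exists, and every societal optimum satisfies*
$$M_\infty(\beta^o)>\bar M/4. \tag{3}$$
*If $\theta=1$, it also satisfies*
$$M_\infty(\beta^o)\ge\Pi(S_0,S_\infty)\ge\Pi(S_0,\sigma). \tag{4}$$

*(ii) There is a finite $T_0$, depending on the parameters, such that $M_T(\beta^o)>\bar M/4$ for every societal optimum with horizon $T\ge T_0$. If $\theta=1$, the lower limit of $M_T(\beta^o)$ as $T\to\infty$ is at least $\Pi(S_0,\sigma)$, for any choice of optima.*

The bounds $\bar M/4$ and $\Pi(S_0,\sigma)$ involve neither $c$, nor $r_I$, nor $\beta_{\min}$. Both are sharp.

**Theorem 2.2.** *Let $T=\infty$ and $\beta_{\min}=\gamma/\Lambda(S_0,\sigma)$. The following limits hold for any choice of societal optima.*

*(i) Let $\theta=1$, fix $S_0,\gamma,\beta_0,c$, and take $r_I=I_0^{-2}$. Then $M_\infty(\beta^o)\to\Pi(S_0,\sigma)$ as $I_0\to0$.*

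*(ii) Let $\theta\in\{0,1\}$, let $c$ be given by (1), and take*
$$\gamma=1,\quad I_0=\varepsilon^{8/3},\quad S_0=1-I_0,\quad \beta_0=e^{\varepsilon}/S_0,\quad r_I=1/(\beta_0\bar M).$$
*Then $M_\infty(\beta^o)/\bar M\to1/4$ as $\varepsilon\downarrow0$. For these parameters and any horizon, the only Mean Field Nash equilibrium is the constant $\beta_0$.*

### 2.2 Comparison with the Mean Field Nash equilibrium

The next statement proves that efforts start earlier at equilibrium, as observed in [4], when the infection cost is large. The decay rate in (i) agrees with the one found in [12].

**Proposition 2.3.** *Let $\theta=1$, assume $\beta_{\min}<b_0:=\gamma/S_0$, and set $K=e^{\beta_0/\gamma}$.*

*(i) For any horizon, every equilibrium satisfies*
$$M_T(\beta^\star)\le\max\{I_0,\;K|c'(b_0)|/r_I\}.$$
*Moreover, $\beta_t^\star<\beta_0$ at almost every time $t<T$ where $I_t>K|c'(\beta_0)|/r_I$.*

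*(ii) Let $T=\infty$ and assume*
$$I_0<\iota:=\frac{\beta_0|c'(\beta_0)|}{c(b_0)+b_0|c'(b_0)|}\,\Pi(S_0,\sigma).$$
*Then, whatever $r_I$, a societal optimum makes no effort until $I$ reaches $\iota$.*

Together, these results give the exact extremes of the ratio of the two peaks.

**Corollary 2.4 (cost of anarchy for the peak).** *Let $\theta=1$. For any parameters and all large enough $T\le\infty$, every equilibrium and every societal optimum satisfy*
$$M_T(\beta^\star)<4\,M_T(\beta^o).$$
*For each $\eta>0$, there are parameters with the effort cost (1) for which $M_T(\beta^\star)/M_T(\beta^o)>4-\eta$ for all large $T$. There are others for which this ratio is less than $\eta$ for all large $T$.*

## 3. Numerical values

### 3.1 Choice of parameters

The numbers in this section are evaluations of the formulas above. The SIR experiments of [4] use the cost (1) with $S_0=0.99$, $I_0=0.01$, $\gamma=0.1$, $\beta_0=0.2$ and $\beta_{\min}=0.05$. The uncontrolled peak is then $15.8\%$ of the population.

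Take $T=\infty$ and $\theta=1$. For every $r_I$, the planner's peak exceeds $4.15\%$, and the planner does nothing until the prevalence reaches $1.4\%$. Any equilibrium has a peak of at most $\max\{0.01,\,145/r_I\}$, and involves efforts whenever $I>37/r_I$. So for $r_I\ge3500$ it starts earlier and has a lower peak than the optimum. This sufficient condition does not cover the value $r_I=300$ simulated in [4].

### 3.2 Sensitivity to the reproduction number

In the limit $S_0\to1$, $I_0\to0$, the sharp bound (4) takes the following values.

| $\beta_0/\gamma$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Uncontrolled peak $\bar M$ | 6.30% | 15.34% | 30.05% | 47.81% | 66.97% |
| Lower bound $\Pi(1,\sigma)$ | 1.69% | 4.30% | 9.01% | 15.55% | 24.20% |
| Ratio | 0.27 | 0.28 | 0.30 | 0.33 | 0.36 |

## 4. The SEIR model and arbitrary finite horizons

With a latent phase of mean duration $1/\alpha$, the dynamics become
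$$\dot S=-\beta SI,\qquad \dot E=\beta SI-\alpha E,\qquad \dot I=\alpha E-\gamma I .$$
The societal cost keeps the same form. We measure the prevalence by $J=E+I$, with $E=0$ in the SIR model. Its uncontrolled peak is $\bar M=J_0+S_0-\sigma-\sigma\log(S_0/\sigma)$.

**Theorem 4.1.** *Let $\theta=1$ and $T<\infty$. Consider either the SIR model, or the SEIR model with $0<\gamma I_0\le\alpha E_0$. Every societal optimum satisfies*
$$\max_{[0,T]}J\ \ge\ \frac{(S_0-S_T)^2}{8\,(S_0+S_T)} .$$
*If moreover $S_T\le\sigma$, then $\max_{[0,T]}J\ge\bar M/9$.*

The condition $\gamma I_0\le\alpha E_0$ holds for the COVID-19 parameters used in [4]. The theorem says that, for any horizon, an optimal policy can have a small peak only if few people are infected before time $T$.

## 5. Mathematical details

### 5.1 Long horizons

Since $\gamma\int_0^\infty I\,dt\le1$ and $I$ is Lipschitz, every trajectory has $S_\infty>0$ and $I_t\to0$.

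**Lemma 5.1.** *(i) If $\mathcal J_\infty(\beta)<\infty$, then $S_\infty\le\sigma$.*

*(ii) Societal optima exist for every $T\le\infty$. If $\beta^n$ is optimal for the horizon $T_n$ and $T_n\to\infty$, then a subsequence of $M_{T_n}(\beta^n)$ converges to $M_\infty(\beta)$ for some $\beta$ that is optimal for $T=\infty$.*

*Proof.* (i) We have $\int_0^\infty c(\beta)\,dt<\infty$. By Jensen's inequality, the average $A_t=t^{-1}\int_0^t\beta$ satisfies $c(A_t)\to0$, so $A_t\to\beta_0$. The claim follows from
$$0\ge\log I_t\ge\log I_0+t(S_\infty A_t-\gamma).$$

(ii) Every sequence $\beta^n$ in $\mathcal B$ has a subsequence converging weakly-$*$ in $L^\infty$ to some $\beta\in\mathcal B$. By Ascoli's theorem and uniqueness for the SIR system, the trajectories converge locally uniformly. Convexity of $c$ then gives $\mathcal J_t(\beta)\le\liminf\mathcal J_t(\beta^n)$ for every finite $t$. As $\mathcal J_t$ increases to $\mathcal J_\infty$, optima exist for all horizons. Their cost is finite, since $\mathcal J_\infty(\beta_0)\le r_I$.

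If $\beta^n$ is optimal for $T_n\to\infty$, then $\mathcal J_t(\beta)\le\liminf\mathcal J_{T_n}(\beta^n)\le\inf\mathcal J_\infty$ for all finite $t$. So $\beta$ is optimal for $T=\infty$. For $t\le T_n$, the monotonicity of (2) gives
$$M_t(\beta^n)\le M_{T_n}(\beta^n)\le\max\{M_t(\beta^n),\,m(S_t^n,I_t^n)\}.$$
Let $n\to\infty$ and then $t\to\infty$. By (i), $m(S_t,I_t)\to0$, which concludes the proof. ∎

### 5.2 Optimality conditions

Let $T=\infty$. We use the classical change of clock $z=\log(S_0/S_t)$, for which $dz=\beta I\,dt$. It maps $[0,\infty)$ onto $[0,L)$, where $L=\log(S_0/S_\infty)$. Put
$$w=\gamma/\beta\in[\sigma,\bar\sigma],\qquad\bar\sigma=\gamma/\beta_{\min},\qquad k(w)=w\,c(\gamma/w).$$
Viewing all quantities as functions of $z$, we have $S=S_0e^{-z}$ and
$$I'=S-w,\qquad I(L)=0,\qquad \mathcal J_\infty=\frac1\gamma\int_0^L\frac{S^\theta k(w)}{I}\,dz+r_IS_0(1-e^{-L}). \tag{5}$$
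Conversely, any measurable $w$ with values in $[\sigma,\bar\sigma]$, for which $I>0$ on $[0,L)$ and $I(L)=0$, comes from an element of $\mathcal B$. Indeed $I$ is Lipschitz, so $\int_0^Ldz/I=\infty$.

We have $k(\sigma)=0$, $k'(w)=c(\beta)-\beta c'(\beta)\ge0$ and $k''(w)=\beta^2c''(\beta)/w>0$. Define
$$k^*(p)=\max_{w\in[\sigma,\bar\sigma]}\{pw-k(w)\},$$
and let $W(p)$ be the maximizer. Then $W=(k^*)'$ is Lipschitz and nondecreasing, and $W(0)=\sigma$. Comparing with $w=\sigma$ gives
$$0\le k(W(p))\le\bar\sigma p^+. \tag{6}$$

**Lemma 5.2.** *Let $\beta$ be a societal optimum that is not almost everywhere equal to $\beta_0$. There is a positive nondecreasing function $\lambda$ on $[0,L)$ such that, with $p=\lambda I/S^\theta$, we have $w=W(p)$ almost everywhere and*
$$I'=S-W(p),\qquad\lambda'=S^\theta k(W(p))/I^2. \tag{7}$$

*Proof.* Let $\delta$ be measurable and compactly supported in $[0,L)$, with $\int\delta=0$ and $w+\delta\in[\sigma,\bar\sigma]$. Replacing $w$ by $w+\tau\delta$ replaces $I$ by $I-\tau\int_0^z\delta$. For small $\tau>0$ this leaves $L$ unchanged. Differentiating (5) at $\tau=0$ and using $\int_0^z\delta=-\int_z^L\delta$, we get $\int\delta G\ge0$, where
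$$G(z)=\frac{S^\theta k'(w)}{I}(z)-\int_0^z\frac{S^\theta k(w)}{I^2}.$$
It follows that
$$\operatorname*{ess\,sup}_{\{w>\sigma\}}G\le\operatorname*{ess\,inf}_{\{w<\bar\sigma\}}G.$$
Otherwise we could lower $w$ where $G$ is large, raise it where $G$ is small, and obtain $\int\delta G<0$.

The first set has positive measure by hypothesis. So does the second, because the constant $\beta_{\min}$ has infinite cost. Choose a real number $\lambda_0$ between the two sides, and put $\lambda=\lambda_0+\int_0^zS^\theta k(w)/I^2$. Almost everywhere, $k'(w)\le p$ on $\{w>\sigma\}$ and $k'(w)\ge p$ on $\{w<\bar\sigma\}$. This means $w=W(p)$.

By (6),
$$0\le\lambda'\le\bar\sigma\lambda^+/I. \tag{8}$$
If $\lambda_0\le0$, Gronwall's lemma gives $\lambda^+\equiv0$, hence $w\equiv\sigma$, which was excluded. So $\lambda_0>0$. ∎

**Backward extension.** System (7) is locally Lipschitz in $(I,\lambda)$ on $\{I>0\}$. We extend its solution to negative $z$, keeping $S=S_0e^{-z}$ and $w=W(p)$, for as long as $I>0$. This is only a device for the proof, and $S$ may exceed $1$.

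By (8), $\lambda$ stays in $(0,\lambda_0]$. Since $I'\ge S-\bar\sigma$ and $S\to\infty$ as $z\to-\infty$, the extension stops at a finite $\hat z<0$, where $I$ and $p$ tend to $0$. Put $\hat S=S(\hat z)>S_0$. As $w\ge\sigma$, we have $I_0\le\int_{\hat z}^0(S-\sigma)\,dz$. Therefore
$$\bar M\le\hat S-\sigma-\sigma\log(\hat S/\sigma). \tag{9}$$

The effort cost can now be almost entirely eliminated from the equations.

**Lemma 5.3.** *On $(\hat z,L)$, the functions $p$ and $q=\lambda I$ are of class $C^2$, and*
$$(S^\theta p')'=-\lambda\big((1-\theta)S+\theta w\big),\qquad q''\le-\lambda S. \tag{10}$$

*Proof.* Let $\nu=S^\theta k^*(p)/I$. This is a $C^1$ function, and $\nu=\lambda w-\lambda'I$ by (7). Hence
$$q'=\lambda S-\nu,\qquad S^\theta p'=q'+\theta q=\lambda(S+\theta I)-\nu .$$
Since $(k^*)'(p)=w$, we obtain
$$\nu'=-\theta\nu+\frac{wS^\theta p'}{I}-\frac{\nu(S-w)}{I}=(\lambda w-\nu)\Big(\theta+\frac SI\Big)=\lambda'(S+\theta I).$$
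So $(S^\theta p')'=\lambda(S+\theta I)'$, which is the first identity. Also $q''=-\lambda S-\theta\lambda'I\le-\lambda S$. ∎

In particular $S^\theta p'$ is strictly decreasing. Since $p$ is positive and starts from $0$, there is $z_1\in(\hat z,L]$ with $p'>0$ on $(\hat z,z_1)$ and $p'<0$ on $(z_1,L)$. The effort is therefore single-peaked, as in [7].

On $(\hat z,z_1)$, the function $I'=S-w$ is strictly decreasing. On $(z_1,L)$, the function $I=pS^\theta/\lambda$ is decreasing. Thus $I$ increases up to a point $z_M\in(\hat z,L)$ and decreases afterwards.

### 5.3 Proof of the lower bound

Part (ii) of Theorem 2.1 follows from part (i) and Lemma 5.1(ii). The second inequality in (4) follows from Lemma 5.1(i). It remains to prove (3) and the first inequality in (4).

Write $M=M_\infty(\beta^o)$. If $\beta^o\equiv\beta_0$, then $M=\bar M=\Pi(x,S_\infty)$ for some $x>S_0$, and both inequalities hold. Otherwise we use the objects of Section 5.2 and distinguish two cases.

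#### Case 1: $w(0)<S_0$

Here $z_M>0$, so $M$ is also the maximum of the extended curve. For this case only, we move the origin of $z$ to $\hat z$. The interval becomes $(0,\hat L)$, with $\hat L=\log(\hat S/S_\infty)$ and $S=\hat Se^{-z}$.

Since $I$ vanishes at both ends, the mean of $w$ on $(0,\hat L)$ equals that of $S$, which is $\Lambda:=\Lambda(\hat S,S_\infty)$. The orbit with constant contact rate and the same endpoints is
$$P(z)=\int_0^z(S-\Lambda).$$
It reaches its maximum $\Pi(\hat S,S_\infty)$ at $\xi=\log(\hat S/\Lambda)\le\hat L/2$.

For $v\ge\sigma$, the set $\{w>v\}$ is either empty or of the form $\{p>\ell\}$. In the latter case it is an interval $(a_-,a_+)$. The key fact is that these intervals lie late in the epidemic.

**Lemma 5.4.** *We have $a_-+a_+\ge N$, where $N=\hat L$ if $\theta=1$ and $N=2\xi$ if $\theta=0$.*

*Proof.* This is clear if $a_+=\hat L$. Otherwise $0<a_-<z_1<a_+<\hat L$ and $p(a_-)=p(a_+)=\ell$.

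Let $\theta=1$. By (10), $p''=p'-\rho W(p)$, where $\rho=\lambda/S$ is increasing. Multiplying by $p'$ and integrating on each side of $z_1$ gives
$$\tfrac12p'(a_-)^2=\int_{a_-}^{z_1}\big(\rho W(p)p'-p'^2\big)dz\le\rho(z_1)\int_\ell^{p(z_1)}W,$$
$$\tfrac12p'(a_+)^2=\int_{z_1}^{a_+}\big(\rho W(p)|p'|+p'^2\big)dz\ge\rho(z_1)\int_\ell^{p(z_1)}W .$$
This holds at every level $\ell$ strictly between $p(\hat L-)$ and $p(z_1)$. Consequently
$$\frac{d}{d\ell}(a_-+a_+)=\frac1{p'(a_-)}-\frac1{|p'(a_+)|}\ge0 .$$
As $\ell$ decreases to $p(\hat L-)$, we have $a_+\to\hat L$. Hence $a_-+a_+\ge\hat L$.

Let $\theta=0$. We may assume $a_-<\xi$. Set $\kappa=\ell/P(a_-)$ and $f=p-\kappa P$. By (10), $f''=S(\kappa-\lambda)$. As $\lambda$ is nondecreasing, $f'$ is first nondecreasing and then nonincreasing. Moreover $f(0)=f(a_-)=0\le f(\hat L-)$. If $f(a_+)$ were negative, $f'$ would take a zero, a negative and a positive value in this order, which is impossible. So $P(a_+)\le P(a_-)$.

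On the other hand, $P(\xi+t)-P(\xi-t)=2\Lambda(\sinh t-t)>0$ for $0<t\le\xi$. By concavity, $P>P(a_-)$ on $(a_-,2\xi-a_-]$. Therefore $a_+>2\xi-a_-$. ∎

In both cases $N\ge2\xi$. If $a_-<\xi$, the lemma gives
$$\xi-a_-\le\frac\xi N(N-2a_-)\le\frac\xi N(a_+-a_-).$$
So at most a fraction $\xi/N$ of each set $\{w>v\}$ lies to the left of $\xi$. Integrating over $v\ge\sigma$ yields
$$\int_0^\xi(w-\sigma)\,dz\le\frac\xi N\,\hat L\,(\Lambda-\sigma).$$
Since $M\ge I(\xi)=P(\xi)+\int_0^\xi(\Lambda-w)\,dz$, we conclude that
$$M\ge\Pi(\hat S,S_\infty)-\xi\Big(\frac{\hat L}N-1\Big)(\Lambda-\sigma). \tag{11}$$
For $\theta=1$ the last term vanishes, and (4) follows because $\hat S>S_0$.

For both values of $\theta$, using $N\ge2\xi$ in (11) gives $M\ge\Psi(S_\infty)$, where
$$\Psi(y)=\frac{\hat S+y}2-\Lambda(\hat S,y)+\sigma\log\frac{\Lambda(\hat S,y)}{\sqrt{\hat Sy}} .$$
The function $\Psi$ is nonincreasing on $(0,\hat S)$. Indeed, $\Lambda(\hat S,y)=\int_0^1\hat S^{1-t}y^t\,dt$ has $y$-derivative at least $1/2$, and the last fraction equals $\sinh(s)/s$ with $s=\frac12\log(\hat S/y)$. Hence $M\ge\Psi(\sigma)$.

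Put $u=\log(\hat S/\sigma)>0$. By (9),
$$\begin{aligned}\frac{M-\bar M/4}{\sigma}&\ge\frac{e^u+1}2-\frac{e^u-1}u-\frac{e^u-1-u}4+\log\frac{\sinh(u/2)}{u/2}\\&=\sum_{n\ge2}\Big(\frac14-\frac1{n+1}\Big)\frac{u^n}{n!}+\sum_{n\ge1}\log\Big(1+\frac{u^2}{4\pi^2n^2}\Big).\end{aligned}$$
The first sum is at least $-u^2/24+u^4/480$. Since $\log(1+s)\ge s-s^2/2$ for $s\ge0$, the second is at least $u^2/24-u^4/2880$. The total is positive, which proves (3).

#### Case 2: $w(0)\ge S_0$

We keep the original origin of $z$ and show that $I_0$ itself is large. Let $z_2=\max(z_1,0)$. On $[0,z_2)$, $w$ is nondecreasing, so $w\ge S_0$ there. Hence
$$I_0-I(z_2)\ge\int_0^{z_2}(S_0-S)\,dz=\int_0^{z_2}(z_2-z)S\,dz .$$
If $z_2<L$, then $q'(z_2)\le0$, and on $[z_2,L)$ we have $q>0$ and $q''\le-\lambda(z_2)S$. Taylor's formula gives
$$I(z_2)=\frac{q(z_2)}{\lambda(z_2)}\ge\int_{z_2}^L(L-z)S\,dz .$$
In all cases $I_0\ge\int_0^L\chi S\,dz$, where $\chi(z)=z_2-z$ for $z<z_2$ and $\chi(z)=L-z$ for $z\ge z_2$.

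Let $X(t)=\int_0^t\chi$. If $t\le z_2$, then $X(t)\ge t^2/2$. The same bound holds if $z_2\le t\le L/2$, because $\chi(z)\ge z$ on $[z_2,t]$. If $z_2\le t\le L$, then $X(t)\ge\frac12z_2^2+\frac12(t-z_2)^2\ge t^2/4$. As $S$ is positive and decreasing, integration by parts gives
$$I_0\ge\int_0^{L/2}zS\,dz\qquad\text{and}\qquad I_0\ge\frac12\int_0^LzS\,dz .$$
Now $\int_0^{\log(S_0/s)}zS\,dz=S_0-s-s\log(S_0/s)$. With $s=\Lambda(S_0,S_\infty)$, the upper limit is at most $L/2$, so $I_0\ge\Pi(S_0,S_\infty)$. With $s=\sigma$, it is at most $L$, so $2I_0\ge\bar M-I_0$. Thus $M\ge I_0\ge\bar M/3$. This completes the proof of Theorem 2.1. ∎

### 5.4 Sharpness and comparison with the equilibrium

**Best responses.** We recall the characterization used in [4], in a form valid for all $T\le\infty$. Fix $\bar\beta$ and write $I=I^{\bar\beta}$. Let $\beta$ have finite cost, let $V_t$ be its cost from time $t$ for an individual who is still susceptible, and set $D=r_I-V$. Then $-\dot V=c(\beta)+\beta ID$ and $V_t\to0$ as $t\to T$. For any $\tilde\beta\in\mathcal B$, differentiating $V_te^{-\int_0^t\tilde\beta I}$ gives
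$$\mathfrak C_T(\tilde\beta,\bar\beta)-\mathfrak C_T(\beta,\bar\beta)=\int_0^Te^{-\int_0^t\tilde\beta I}\big[c(\tilde\beta)-c(\beta)+(\tilde\beta-\beta)ID\big]dt .$$
So $\beta$ is a best response if and only if, for almost every $t<T$,
$$\beta_t\ \text{ minimizes }\ b\mapsto c(b)+bI_tD_t. \tag{12}$$
We always have $D\le r_I$. For a best response, $V_t$ is at most the cost of switching to $\beta_0$ at time $t$. Since $\int I\le1/\gamma$, this gives $D\ge r_Ie^{-\beta_0/\gamma}$.

**Proof of Theorem 2.2.** The choice of $\beta_{\min}$ is suggested by the constant control that ends exactly at herd immunity, see [5, Section 2.4]. Write $\Lambda=\Lambda(S_0,\sigma)=\bar\sigma$, $\varepsilon=\log(S_0/\sigma)$ and $P(z)=\int_0^z(S-\Lambda)$. Then $P\le\Pi(S_0,\sigma)$, $P\ge0$ on $[0,\varepsilon]$, and $P(\varepsilon)=0$.

For a societal optimum, $L\ge\varepsilon$ by Lemma 5.1(i). Since $w\le\Lambda$, the function $I-P$ is nondecreasing. Its final value is $\int_\varepsilon^L(\Lambda-S)\,dz$. Therefore
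$$M_\infty(\beta^o)\le\Pi(S_0,\sigma)+(S_0-S_\infty)\log(\sigma/S_\infty). \tag{13}$$

To bound $S_\infty$, consider the strategy that uses $\beta_{\min}$ until $S=\sigma$, and $\beta_0$ afterwards. In the first phase $I=I_0+P\ge I_0$, so by (5) its effort cost is at most $\varepsilon k(\Lambda)/(\gamma I_0)$. The second phase starts from $(\sigma,I_0)$ and ends at $(\tilde S,0)$, where
$$I_0=\int_{\tilde S}^\sigma\Big(\frac\sigma s-1\Big)ds\ge\frac{(\sigma-\tilde S)^2}2 .$$
The optimum costs no more than this strategy, so
$$0\le\sigma-S_\infty\le\sqrt{2I_0}+\frac{\varepsilon\,k(\Lambda)}{\gamma\,r_II_0}. \tag{14}$$
Part (i) follows from (4), (13) and (14).

In part (ii), we have $\bar M\sim\varepsilon^2/2$, $\Pi(S_0,\sigma)\sim\varepsilon^2/8$, $r_I\sim2/\varepsilon^2$ and $k(\Lambda)=\Lambda(\Lambda/\sigma-1)=O(\varepsilon)$. By (14), $\sigma-S_\infty=O(\varepsilon^{4/3})$. By (13), $M_\infty(\beta^o)\le\Pi(S_0,\sigma)+O(\varepsilon^{7/3})$. With (3), this gives $M_\infty(\beta^o)/\bar M\to1/4$.

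Finally, whatever the population does, $ID\le\bar Mr_I=1/\beta_0=|c'(\beta_0)|$. By (12), the only best response is $\beta_0$. ∎

**Proof of Proposition 2.3.** (i) At equilibrium $D\ge r_I/K$. If $I_t>K|c'(b_0)|/r_I$, then (12) gives $\beta_t^\star\le b_0$, hence $\dot I_t\le0$, for almost every such $t$. This proves the bound on the peak. In the same way, $I_tD_t>|c'(\beta_0)|$ forces $\beta_t^\star<\beta_0$.

(ii) We may assume $\beta^o\not\equiv\beta_0$. Note that $\iota=\Pi(S_0,\sigma)\,k'(\sigma)/k'(S_0)$. By (4), $M\ge\Pi(S_0,\sigma)>\iota>I_0$, so $z_M>0$. At the peak, $w(z_M)=S(z_M)<S_0<\bar\sigma$, which gives $p(z_M)\le k'(S_0)$. The ratio $p/I=\lambda/S$ is nondecreasing. So if $z\le z_M$ and $I(z)\le\iota$, then
$$p(z)\le k'(S_0)\,\iota/M\le k'(\sigma).$$
This means $w(z)=\sigma$. ∎

**Proof of Corollary 2.4.** The inequality follows from $M_T(\beta^\star)\le\bar M$ and Theorem 2.1. For the parameters of Theorem 2.2(ii), $M_T(\beta^\star)=\bar M$ for all large $T$. Taking $\varepsilon$ small and using Lemma 5.1(ii) gives a ratio above $4-\eta$. For a ratio below $\eta$, fix $S_0,\gamma,\beta_0$ and $\beta_{\min}<\gamma/S_0$. Take $I_0$ small and $r_I$ large, and compare Proposition 2.3(i) with Theorem 2.1. ∎

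### 5.5 Proof for finite horizons and the SEIR model

We prove Theorem 4.1. Let $M=\max_{[0,T]}J$, $F=\beta SI$ and $h(x)=\min_b\{c(b)+bx\}$. Note that $h(0)=0$ and $h(x)>0$ for $x>0$.

We use Pontryagin's principle for an autonomous problem with fixed horizon and free endpoint [3, Theorem 22.2], with the running cost $Sc(\beta)+r_IF$. It provides costates $\lambda_S,\lambda_E,\lambda_I$ that vanish at $T$. With $\nu=r_I-\lambda_S$ and $\mu=\nu+\lambda_E$, they solve
$$\dot\nu=h(I\mu),\qquad\dot\lambda_E=\alpha(\lambda_E-\lambda_I),\qquad\dot\lambda_I=\gamma\lambda_I-\beta S\mu .$$
The optimal $\beta$ is the minimizer defining $h(I\mu)$, so we may take it continuous. With $Y=\alpha E(\lambda_E-\lambda_I)$, the Hamiltonian
$$H=Sh(I\mu)-Y-\gamma I\lambda_I \tag{15}$$
is constant. Its value is $S_Th(r_II_T)>0$. In the SIR model the same relations hold with $\lambda_E:=\lambda_I$ and $Y:=0$, omitting the equation for $\dot\lambda_E$.

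*Step 1: signs.* We first show that $H+Y>0$. This is clear in the SIR model. In the SEIR model, (15) gives $I\dot\lambda_I=Sc(\beta)-H-Y$. Hence
$$\dot Y=\frac FE\,Y-\alpha E\dot\lambda_I=\frac FE\,Y-\frac{\alpha E}I\big(Sc(\beta)-H-Y\big).$$
So $\dot Y<0$ whenever $Y=-H$. Since $Y(T)=0$, it follows that $Y>-H$ on $[0,T]$.

Next, $\mu(T)=r_I>0$. If $\mu$ had a last zero $t$, then
$$\lambda_I(t)=\int_t^Te^{-\gamma(s-t)}\beta_sS_s\mu_s\,ds>0,$$
and (15) would give $0=H+Y+\gamma I\lambda_I>0$ at time $t$. Thus $\mu>0$. The costate equations then show that $\lambda_I$ and $\lambda_E$ are positive on $[0,T)$.

*Step 2: a differential inequality.* Let $Q=E\lambda_E+I\lambda_I$, which is positive on $[0,T)$. The equations give $\dot Q=-F\nu$, while $\dot S=-F$. Viewing $Q$ and $J$ as functions of $S\in[S_T,S_0]$, and writing $w=\gamma/\beta$, we get
$$Q'=\nu,\qquad Q''=-h(I\mu)/F,\qquad J'=-1+w/S .$$
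In the SEIR model, $Q=Y/\alpha+J\lambda_I$. Also $\gamma I\le\alpha M$ on $[0,T]$, because this holds initially and $\dot I\le\alpha M-\gamma I$. By (15) and Step 1,
$$Sh(I\mu)\ge Y^++\gamma I\lambda_I\ge\gamma IQ/M .$$
The same inequality is immediate in the SIR model. In both cases,
$$-\frac{Q''}Q\ge\frac{w}{MS^2}=\frac{1+J'}{MS}. \tag{16}$$

*Step 3: a Sturm comparison.* Let $d=S_0-S_T$, $\zeta=(S-S_T)(S_0-S)$ and $g=\zeta^2/S$. We integrate Picone's identity
$$\zeta'^2-\Big(\frac{\zeta^2Q'}Q\Big)'=\Big(\zeta'-\frac{\zeta Q'}Q\Big)^2-\frac{\zeta^2Q''}Q$$
over $(S_T,S_0)$. The boundary terms vanish: $Q'$ is bounded, and the positive concave function $Q$ is at least a constant times the distance to the endpoints.

The function $g$ vanishes at both ends. It is log-concave, hence unimodal. Using (16) and $0\le J\le M$, we obtain
$$M\int\zeta'^2\ge\int g-\int Jg'\ge\int g-M\max g .$$
Here $\int\zeta'^2=d^3/3$ and $g\le(S-S_T)(S_0-S)^2\le4d^3/27$. Jensen's inequality for the weight $\zeta^2$ gives $\int g\ge d^5/(15(S_0+S_T))$. Therefore
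$$M\ge\frac9{65}\,\frac{d^2}{S_0+S_T}\ge\frac{d^2}{8(S_0+S_T)} .$$

Finally, suppose $S_T\le\sigma$. The inequality $\Lambda(S_0,\sigma)\le(S_0+\sigma)/2$ gives
$$\bar M-J_0\le\frac{(S_0-\sigma)^2}{S_0+\sigma}\le\frac{d^2}{S_0+S_T}\le8M .$$
Since $J_0\le M$, we conclude that $\bar M\le9M$. ∎

## 6. Conclusion and closing remarks

In the SIR model of [4], with a long horizon and under Assumption 1.1, no choice of costs makes the planner divide the peak by four. The equilibrium peak has no such floor. It can also be almost four times the optimal peak, so the ordering observed in [4] cannot be turned into a general theorem.

The results rely on a constant cost per infection and on the absence of discounting. The constant $1/4$ also requires a long horizon, and we have not estimated $T_0$. When the horizon is short, for instance because a vaccine is close, the planner may keep the epidemic small until the end, and only Theorem 4.1 applies. For long horizons, a planner who needs a peak below a quarter of the uncontrolled one must change the form of the objective, for example by adding a capacity constraint as in [8]. Raising $r_I$ is not enough.

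We do not claim that the constant $1/9$ is sharp. Whether $1/4$ remains valid in the SEIR model is left open.
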